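# The Sample Cost of Finite $D$ in PFGM++, and an Objective That Avoids It

Claude

*Autonomous unpublished manuscript*

## Abstract

PFGM++ generates $N$-dimensional data from an electric field with $D$ extra dimensions, and becomes a diffusion model as $D\to\infty$. Smaller $D$ is believed to buy robustness at the price of harder learning. We quantify this price for the PFGM++ objective. Our setting has $m$ samples, a class of $K$ compactly supported distributions that contains the truth, and training noise that is averaged out exactly. For $N\ge2$ and $D\ge3$, the worst-case squared total variation error after early stopping is of order
$$\min\Big\{1,\ \Big(1+\frac ND\Big)\Big(\frac{\log K}{m}\Big)^{1-2/D}\Big\}$$
under the likelihood weighting transferred from diffusion. Diffusion itself achieves $\log K/m$. The rate is sharp up to logarithms, and up to absolute constants once $D$ is at least logarithmic. Reweighting cannot remove the loss: we construct two distributions for which, with constant probability, the wrong one has the smaller training loss at every noise level simultaneously. Changing the regression target does remove it. For every $D>2$, we give an objective with the same PFGM++ field lines and error at most $4\log(K/\beta)/m$ with probability $1-\beta$.

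## 1 Introduction

Diffusion models (Ho et al., 2020; Karras et al., 2022) and Poisson flow generative models (Xu et al., 2022) both learn a vector field by regression on perturbed data. Xu et al. (2023) placed them in one family, PFGM++, indexed by an augmentation dimension $D$. They introduced a perturbation-based objective, and a rule $r=\sigma\sqrt D$ for reusing diffusion hyperparameters. They also described a trade-off. Lowering $D$ spreads out the norms of the training perturbations, which makes sampling more robust and the field harder to learn. Their evidence for the second effect is experimental, and their explanation is limited network capacity.

In this paper, we prove that the objective has a statistical cost even when capacity is not an issue. Each candidate model is the exact field of a distribution, the truth is among the candidates, and the loss is integrated and minimized exactly. In this setting, likelihood-weighted diffusion training has the dimension-free guarantee of maximum likelihood. In the worst case, the PFGM++ objective needs at least a constant times $1+N/D$ as much data.

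This factor is the quantity that Xu et al. associate with robustness. If $Z$ is the perturbation and $N,D\ge2$, then
$$\tfrac12\,(1+N/D)\ \le\ N\cdot\mathrm{Var}(\log|Z|)\ \le\ 1+N/D. \tag{1}$$
To see why the spread of $|Z|$ matters, suppose the data occasionally contain a grainy copy of a clean point. At finite $D$, a denoiser cannot tell grain from an unusually large perturbation. The correct denoiser therefore leaves part of a large perturbation in place, and the square loss charges it in all $N$ coordinates. If the sample happens to contain no grainy point, a model that omits the grain gains enough to hide a much larger error elsewhere.

Our contributions, in the setting above, are the following. **(1)** For $N\ge2$ and $D\ge3$, we construct a wrong model that, with constant probability, beats the true model at all noise levels at once (Sec. 3.1). **(2)** We show that the cost multiplies the complexity $\log K$ of the class (Sec. 3.2). **(3)** We prove an upper bound for the transferred likelihood weighting that matches up to logarithms (Sec. 4). **(4)** For every $D>2$, we give another regression target with the same field lines and the same guarantee as diffusion (Sec. 5).

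## 2 Background and Related Works

**PFGM++.** Put $n=N+D$ and $\sigma=r/\sqrt D$. The perturbation kernel is
$$\nu_r(u)=c_D\,\frac{r^D}{(|u|^2+r^2)^{n/2}},\qquad c_D=\frac{\Gamma(n/2)}{\pi^{N/2}\Gamma(D/2)}.$$
It is the law of $rZ$, where $Z=X/\sqrt{\chi_D^2}$ and $X\sim\mathcal N(0,I_N)$ is independent of $\chi^2_D$. For a distribution $q$, write $q_r=q*\nu_r$. Let $\mu_q(x,r)$ be the posterior mean of $y\sim q$ given $y+rZ=x$. The field lines of $q$ solve $dx/dr=(x-\mu_q)/r$.

Given independent samples $y_1,\dots,y_m\sim p$, define
$$\ell_q(y,r)=\mathbb E_Z|y-\mu_q(y+rZ,r)|^2,\qquad \widehat L_r(q)=\frac1m\sum_{i=1}^m\ell_q(y_i,r).$$
The objective of Xu et al. (2023, Eq. 6), evaluated at the field of $q$, is
$$\widehat L^w(q)=\int \frac D{r^2}\,\widehat L_r(q)\,w(dr). \tag{2}$$
The measure $w$ combines the training distribution of $r$ and any loss weight. We call $w\ne0$ *admissible* if
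$$B_w:=\int r^{-2}w(dr)+\sup_r w([r,2r])<\infty .$$
This includes log-normal schedules. It also includes $w_{r_0}(dr)=\mathbf 1\{r\ge r_0\}\,dr/r$, the diffusion likelihood weighting transferred by $r=\sigma\sqrt D$.

Samplers stop early, so we compare distributions after slight smoothing. A *fine kernel* is one of the following: the point mass at $0$; the Gaussian $\mathcal N(0,s^2I)$ with $s\le\frac12$; or a PFGM++ kernel with $r\le\frac12$ and any augmentation dimension at least $1$. Unless stated otherwise, $c$, $C$ and the constants in $\asymp$ are positive and absolute. We write
$$\rho(\varepsilon)=\min\{1,\ (1+N/D)\,\varepsilon^{1-2/D}\}.$$

**Efficiency of score matching.** For Gaussian noise and compactly supported $p,q$, the posterior means satisfy
$$\int_{\sigma_0}^\infty \mathbb E_{p*\mathcal N(0,\sigma^2I)}|\mu_p-\mu_q|^2\,\frac{d\sigma}{\sigma^3}=\mathrm{KL}\big(p*\mathcal N(0,\sigma_0^2I)\,\big\|\,q*\mathcal N(0,\sigma_0^2I)\big) \tag{3}$$
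(Verdú, 2010; Song et al., 2021). Score matching without noise can be inefficient (Koehler et al., 2023), while diffusion training is asymptotically efficient in regular parametric models (Chewi et al., 2025). Lütke Schwienhorst et al. (2026) and Miyatake (2026) give further efficiency comparisons for Gaussian noise.

**Heavy-tailed kernels.** Pandey et al. (2024) use the loss (2) in Student-$t$ diffusion, so our results also apply there. Guan et al. (2025) bound the sampling error of Student-$t$ flows, given an accurate field. Shlenskii and Korotin (2025) show that matching PFGM++ fields identifies the distribution. Shen et al. (2025) relate score matching to KL divergence for non-Gaussian noise in the small-noise limit. We know of no published sharp rate in $N$, $D$ and $m$ for (2). Heavy-tailed errors are known to slow least squares (Han and Wellner, 2019). Here the labels are bounded and the heavy-tailed noise is integrated out.

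**Tools from earlier work.** Our example uses the classical potential of a charged ellipsoid (Kellogg, 1929). The upper bounds use a Littlewood–Paley computation for the extension equation of Caffarelli and Silvestre (2007), and the exponential-moment method of Zhang (2006). The objective in Sec. 5 adapts the idea of regressing on the logarithmic gradient of a Green kernel (Christensen et al., 2025), itself a form of denoising score matching (Vincent, 2011).

## 3 The Cost of Finite $D$: Lower Bounds

In this section, we first give an example with two candidates (Sec. 3.1). We then combine many copies of it (Sec. 3.2).

### 3.1 A wrong model that wins at every noise level

**Theorem 1.** *There is an absolute $c_0\in(0,\frac14]$ with the following property. Let $N\ge2$, $D\ge3$, $0<\varepsilon\le\frac1{24}$ and $\delta=c_0\sqrt{\rho(\varepsilon)}$. There are distributions $p,q$ in the ball of radius $(n/\varepsilon)^3$ such that:*

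1. *$\mathrm{TV}(p*\nu,q*\nu)\ge\delta/2$ for every fine kernel $\nu$.*
2. *For every $m\ge1$, a sample of size $m$ from $p$ satisfies*
$$\widehat L_r(p)-\widehat L_r(q)\ \ge\ \delta^2\min\{1,\sigma^3\}\quad\text{for all }r>0$$
*with probability at least $(1-\varepsilon)^m\,\Pr\big(|\mathrm{Bin}(m,\frac12)/m-\frac12|\le\delta\big)$.*

*Proof sketch.* The truth $p$ has two equally likely atoms and a rare part of mass $\varepsilon$, which includes grain at many scales. The competitor $q$ omits the rare part and misweights the atoms by $\delta$. The misweighting costs $O(\delta^2\min\{1,\sigma^3\})$. On a clean sample, keeping the rare part costs at least $c\rho(\varepsilon)\min\{1,\sigma^3\}$. The full proof is in Appendices A.1–A.3.

Since the inequality holds for all $r$, every weighting with finite loss prefers $q$. This includes weightings chosen with knowledge of $p$, $q$ and the sample.

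For example, take $\varepsilon=D/(24n)$, so that $p$ and $q$ are a constant distance apart. The wrong model wins with probability at least $0.9$ whenever $C\le m\le1+N/D$. For all $m\ge C$, it wins with probability at least $\frac12e^{-m/(1+N/D)}$. Likelihood-weighted diffusion with $\sigma_0\le\frac12$ errs on the same pair with probability at most $2e^{-cm}$, by Theorem 4.

Below $D=2$, the objective has no uniform guarantee at any sample size.

**Proposition 1.** *Let $N\ge2$, $0<D<2$ and $0<\varepsilon<1$. There are finitely supported $p,q$ with $\mathrm{TV}(p,q)\ge\frac14$ such that, for every $m$, we have $\widehat L_r(q)<\widehat L_r(p)$ for all $r>0$ with probability at least $(1-\varepsilon)^m(1-2e^{-m/8})$.*

The proof is in Appendix A.3.

### 3.2 Large model classes

Theorem 1 leaves open whether the cost is a fixed overhead that becomes negligible for rich classes. The next result shows that it multiplies the complexity of the class.

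**Theorem 2.** *Let $N\ge2$, $D\ge3$, $k\ge1$ and $m\ge Ck$, and let $w$ be admissible. There are a class $\mathcal Q$ of $2^k$ compactly supported distributions and a truth $P\in\mathcal Q$ such that, with probability at least $c$, every minimizer $\widehat Q$ of (2) over $\mathcal Q$ satisfies*
$$\mathrm{TV}(P*\nu,\widehat Q*\nu)^2\ \ge\ c\,\rho(k/m)$$
*for every fine kernel $\nu$. If $w=w_{r_0}$ with $r_0\le\frac14$, the supports lie in the ball of radius $(nm/r_0)^C$.*

*Proof sketch.* Place $k$ copies of the example far apart, with $\varepsilon=k/m$. A candidate chooses $p$ or $q$ in each copy. The copies barely interact, and with constant probability a constant fraction of them prefer $q$. The full proof is in Appendix A.4.

## 4 The Transferred Likelihood Weighting Attains the Rate

Diffusion training owes its guarantee to the identity (3). For finite $D$, we replace that identity by two inequalities. Define
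$$S_p(x,r)=\mathbb E_p\Big[1+\frac{|x-y|^2}{r^2}\,\Big|\,x\Big],\qquad 
\mathcal E(p,q;B)=\int_{r_0}^\infty \mathbb E_{p_r}\big[|\mu_p-\mu_q|^2\mathbf 1_B\big]\frac{D\,dr}{r^3},$$
where $B$ is a set of pairs $(x,r)$. We omit $B$ when it is the whole space.

**Proposition 2.** *Let $D>2$, let $p,q$ be supported in the ball of radius $R\ge r_0$, and put $J=1+\log(R/r_0)$. For every $T\ge1$,*
$$\mathcal E(p,q)\ \ge\ \tfrac12\,\mathrm{KL}(p_{2r_0}\|q_{2r_0}), \tag{4}$$
$$\mathcal E\big(p,q;\{S_p\le T,\ S_q\le T\}\big)\ \le\ \min\Big\{\frac{DT^2}{n-2},\ 4DTJ\Big\}\,\mathrm{KL}(p\|q). \tag{5}$$

The proof is in Appendix A.5. The mean of $S_p$ under $p_r$ is $(n-2)/(D-2)$. For $D\ge3$ and $T$ of that order, the first factor in (5) is of order $1+N/D$. Accounting for larger values of $S_p$ gives the following bound.

**Theorem 3.** *Let $D\ge3$. Let $\mathcal Q$ be a class of $K$ distributions in the ball of radius $R\ge r_0$ that contains the truth $p$. For $\beta\in(0,1)$, put*
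$$\varepsilon=\frac{\log(2K/\beta)}m,\qquad J=1+\log\frac R{r_0},\qquad M=\Big(\frac J{\beta\varepsilon}\Big)^{2/D},$$
*and assume $\varepsilon\le1$. With probability at least $1-\beta$, every minimizer $\widehat q$ of (2) with $w=w_{r_0}$ satisfies*
$$\mathrm{TV}(p_{2r_0},\widehat q_{2r_0})^2\ \le\ C\Big(1+\frac ND\Big)\,\varepsilon\,M\min\{M,DJ\}.$$

*Proof sketch.* Remove from the loss of the true model the region where $S_p>T$. The removed part has small mean and does not depend on the competitor. For the remainder, (4) and (5) give an exponential moment bound by Gibbs duality. The full proof is in Appendix A.6.

**Comparison with the lower bound.** Let $N\ge2$, $r_0\le\frac14$, $K=2^k$, $m\ge Ck$ and $R=(nm/r_0)^C$. Fix a sufficiently small absolute $\beta$. Let $\mathrm{Risk}$ be the supremum, over classes and truths as in Theorem 3, of the $(1-\beta)$-quantile of $\mathrm{TV}(p_{2r_0},\widehat q_{2r_0})^2$. Since $\min\{M,DJ\}\le\max\{e^2,J\log(J/\beta\varepsilon)\}$, Theorems 2 and 3 give
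$$c\,\rho(k/m)\ \le\ \mathrm{Risk}\ \le\ C\rho(k/m)\log^3(nm/r_0).$$
If $D\ge\log(mJ)$, then $M\le C$, and the bounds match up to absolute constants:
$$\mathrm{Risk}\ \asymp\ \min\Big\{1,\ \Big(1+\frac ND\Big)\frac{\log K}m\Big\}.$$
For the values $D\ge64$ used by Xu et al. (2023), this condition holds at any realistic sample size.

## 5 Keeping the Field and Changing the Target

The cost belongs to the objective (2), and the same field can be learned without it. Let $D>2$, and consider the electrostatic potential
$$\varphi_q(x,r)=\int(|x-y|^2+r^2)^{1-n/2}\,q(dy).$$
Differentiation gives
$$h_q:=-\nabla_{x,r}\log\varphi_q=\frac{n-2}{r^2S_q}\,(x-\mu_q,\ r). \tag{6}$$
Thus $h_q$ is a positive multiple of the PFGM++ field. It defines the same sampling ODE, to be run from the same prior.

Let $\nu_r^\circ$ be the perturbation kernel with $D-2$ in place of $D$. We perturb with this kernel and invert the displacement in the unit sphere:
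$$\widehat L^\circ(h)=\frac1m\sum_{i=1}^m\int_{r_0}^\infty\mathbb E_{x\sim\nu_r^\circ(\cdot-y_i)}\left|h(x,r)-\frac{(n-2)\,(x-y_i,\ r)}{|x-y_i|^2+r^2}\right|^2\frac{r\,dr}{D-2}. \tag{7}$$
Like (2), this objective uses one data point per target. The model has one more output coordinate.

**Theorem 4.** *Let $N\ge1$, $D>2$, $r_0>0$ and $\beta\in(0,1)$. For compactly supported $p$, the population version of (7) is minimized by $h_p$. Let $\mathcal Q\ni p$ be a class of $K$ compactly supported distributions. With probability at least $1-\beta$, every minimizer $\widehat q$ of $\widehat L^\circ(h_q)$ over $\mathcal Q$ satisfies*
$$\mathrm{TV}(p*\nu^\circ_{r_0},\ \widehat q*\nu^\circ_{r_0})^2\ \le\ \frac{4\log(K/\beta)}m .$$
*The same bound holds for likelihood-weighted diffusion on $[\sigma_0,\infty)$, with $\mathcal N(0,\sigma_0^2I)$ in place of $\nu_{r_0}^\circ$.*

*Proof sketch.* The excess population loss of $h_q$ is a Dirichlet energy of $\log(\varphi_p/\varphi_q)$. It lies between $\mathrm{KL}(p*\nu_{r_0}^\circ\|q*\nu_{r_0}^\circ)$ and $\mathrm{KL}(p\|q)$, so the usual maximum likelihood argument applies. The diffusion statement is standard and is included for comparison. The full proof is in Appendix A.6.

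For $D\ge3$ and $r_0\le\frac12$, the kernel $\nu_{r_0}^\circ$ is fine. Theorems 2 and 4 therefore compare the two objectives on the same classes and in the same metric. The perturbations in (7) have an even wider spread of log-norms than those in (2). In our setting, a wide spread does not by itself force a larger sample size.

## 6 Conclusion and Future Directions

For well-specified finite classes with $N\ge2$ and $D\ge3$, we have found the worst-case rate of the PFGM++ objective up to logarithms. Relative to diffusion, it loses a factor $1+N/D$ from the spread of the perturbation norm and a factor $(m/\log K)^{2/D}$ from its tail. Reweighting the noise levels removes neither factor, and the objective (7) removes both.

Several questions remain. We have not determined the rate for $2\le D<3$, and a logarithmic gap remains when $D$ is less than logarithmic. The results are worst-case and the constants are not optimized, so they do not predict the loss on a particular image dataset. We also do not analyze optimization, misspecification or the error from finitely many noise draws. Experiments are needed to learn whether (7) helps with neural networks.

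# Appendix

## A Proofs

### A.1 Kernel estimates and an explicit field

Write $v_p=(x-\mu_p)/r$. Since $\nu_r$ is a scale family,
$$\partial_rp_r+\nabla_x\cdot(p_rv_p)=0. \tag{8}$$
Direct differentiation gives $|\nabla\log\nu_r|\le n/(2r)$.

For $D>0$ and $s\ge1$, apply Markov's inequality to $\exp\{\frac D{2n}(|X|^2-(s-1)\chi_D^2)\}$. This gives
$$\Pr(1+|Z|^2>s)\le\Big(\frac nN\Big)^{N/2}\Big(1+\frac{(s-1)D}n\Big)^{-D/2}\le\Big(\frac{en}{Ds}\Big)^{D/2}. \tag{9}$$

For $D\ge3$, the density of $\sqrt D Z_1$ is at most $(1+t^2/D)^{-(D+1)/2}$. By Bernoulli's inequality, this is at most $(1+t^2/4)^{-2}$. Hence the overlap of two shifted kernels satisfies
$$\Omega(r):=\int\min\{\nu_r(x),\nu_r(x-e_1)\}\,dx=\Pr(|rZ_1|>\tfrac12)\le C\min\{1,\sigma^3\}. \tag{10}$$

The variance of $\log\chi_d^2$ is $\sum_{i\ge0}(d/2+i)^{-2}$, which lies in $[2/d,4/d]$ for $d\ge2$. This proves (1).

Let $\alpha_s$ be the law of $sX/\sqrt{|X|^2+\chi^2_D}$. It is radial and supported in the ball of radius $s$. The next lemma is classical for integer $D$. We give a proof for real $D$.

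**Lemma 1.** *Let $n>2$. Then $\alpha_s*\nu_r$ is the law of $x=Z\sqrt{r^2+s^2/(1+|Z|^2)}$, and at that point*
$$\mu_{\alpha_s}(x,r)=\frac{s^2}{s^2+r^2(1+|Z|^2)}\,x .$$

*Proof.* Fix $(x,r)$. Put $Q_s(t)=|x|^2/(s^2+t)+r^2/t$, and let $\lambda\ge r^2$ solve $Q_s(\lambda)=1$. We claim that
$$\varphi_{\alpha_s}(x,r)=\Phi_s:=\Big(\frac n2-1\Big)\int_\lambda^\infty(s^2+t)^{-N/2}t^{-D/2}\,dt. \tag{11}$$

Let $\varrho^2=|X|^2+\chi_D^2\sim\chi_n^2$, which is independent of $X/\varrho$. Averaging $\alpha_{s\varrho}$ over $\varrho$ therefore gives $\mathcal N(0,s^2I)$. With $c'=2^{1-n/2}/\Gamma(n/2-1)$, we have $a^{1-n/2}=c'\int_0^\infty t^{-n/2}e^{-a/2t}dt$. A Gaussian integral then yields
$$\mathbb E_\varrho\,\varphi_{\alpha_{s\varrho}}(x,r)=c'\int_0^\infty(s^2+t)^{-N/2}t^{-D/2}e^{-Q_s(t)/2}\,dt .$$
The same formula holds for $\mathbb E_\varrho\Phi_{s\varrho}$. To see this, substitute $t\mapsto\varrho^2t$ and use
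$$\Big(\frac n2-1\Big)\mathbb E\big[\varrho^{2-n}\mathbf 1\{\varrho^2\ge Q\}\big]=c'e^{-Q/2}.$$

So the bounded continuous function $F(s)=\varphi_{\alpha_s}-\Phi_s$ satisfies $\int_0^\infty F(\sqrt v)\,v^{n/2-1}e^{-v/2s^2}dv=0$ for all $s>0$. Uniqueness of Laplace transforms gives (11).

By (11), $\nabla\varphi_{\alpha_s}$ is parallel to $\nabla\lambda$, and hence to $(x/(s^2+\lambda),\,r/\lambda)$. By (6), $\mu_{\alpha_s}=s^2x/(s^2+\lambda)$. Substitution shows that the curves $x(r)=z\sqrt{r^2+s^2/(1+|z|^2)}$ are field lines, with $\lambda=r^2(1+|z|^2)$.

By (8) and radial symmetry, the mass that $\alpha_s*\nu_r$ gives to the ball of radius $|x(r)|$ is constant in $r$. As $r\to\infty$ it tends to $\Pr(|Z|\le|z|)$. This identifies the law. ∎

### A.2 Construction of the true distribution

Fix $N\ge2$, $D\ge3$ and $\varepsilon\le\frac1{24}$. Put
$$W(u)=\frac NDe^u,\qquad\theta(u)=1-e^{-u},\qquad\varsigma^2=\frac1N+\frac1D\le\frac56 .$$

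**The log-radius.** Define $U$ by $|Z|^2=W(U)$. Its density is $f\propto W^{N/2}(1+W)^{-n/2}$, and
$$H(u):=-(\log f)'(u)=\frac{DW-N}{2(1+W)}=\frac D2\,\theta(u)\,\frac W{1+W}. \tag{12}$$
The function $H$ is increasing and vanishes at $0$. Formula (12) gives
$$|H(u)|\le |u|/\varsigma^2\quad(|u|\le1),\qquad H(u)\ge\theta(u)/(2\varsigma^2)\quad(u\ge0). \tag{13}$$

By (1), $\mathrm{Var}\,U\le4\varsigma^2$. A density with variance $V$ has supremum at least $(12V)^{-1/2}$. Together with (13), this gives
$$f\ge1/(12\varsigma)\quad\text{on }[-\varsigma,\varsigma]. \tag{14}$$
In particular $f(\varsigma)\theta(\varsigma)\ge\frac1{24}$, so we can choose $u_*\ge\varsigma$ with
$$f(u_*)\,\theta(u_*)=\varepsilon .$$
Write $f_*,\theta_*,H_*,W_*$ for the values at $u_*$.

We need two bounds on $u_*$. First, $H\le\frac D2(\log(1+W))'$. Integrating from $\varsigma$ to $u_*$ gives $\varepsilon\ge\frac1{24}\big(\frac{n/D}{1+W_*}\big)^{D/2}$, so
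$$1+W_*\ge\tfrac19\,(n/D)\,\varepsilon^{-2/D}. \tag{15}$$
Second, $f(1)\le1$ because $f$ decreases on $[0,1]$, and $H\ge\frac13$ on $[1,\infty)$ by (13). Since $f_*\ge\varepsilon$, it follows that $e^{u_*}\le e\,\varepsilon^{-3}$.

**The distribution.** Put
$$\Lambda=D/\varepsilon,\qquad v_0=n(e^{u_*}-1),\qquad v_1=(n\Lambda)^2e^{u_*+1}\,n/D .$$
Define the grain by
$$\gamma=\int_0^\infty\alpha_{\sqrt v}\;\omega(v)\,\frac{dv}v,\qquad \omega(v)=\frac18\min\Big\{\frac v{v_0},\frac{v_0}v\Big\}^{1/4}\mathbf 1\{v\le v_1\}.$$
Its mass is at most $1$. Let
$$p=\frac{1-\varepsilon}2(\delta_0+\delta_{e_1})+\frac\varepsilon2\gamma+\varepsilon'\delta_{\Lambda e_2},$$
where $\varepsilon'\in[\varepsilon/2,\varepsilon]$ makes the total mass $1$. The support lies in the ball of radius $\sqrt{v_1}\le e\,n^2\varepsilon^{-5/2}\le(n/\varepsilon)^3$.

Write $x^\perp$ for the component of $x$ orthogonal to $e_1$.

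**Lemma 2.** *For all $r>0$,*
$$G(r):=\mathbb E_{x\sim\nu_r}|\mu_p(x,r)^\perp|^2\ \ge\ c\,\rho(\varepsilon)\min\{1,\sigma^3\}.$$

*Proof.* **Step 1: the denoiser.** Define $u=u(x)$ by $|x|^2=r^2W(u)$. By Lemma 1, under $\alpha_{\sqrt v}*\nu_r$ this variable is obtained from $u'\sim f$ through the equation
$$v=V(u,u'):=r^2(e^{u-u'}-1)(1+W(u')),$$
and the posterior mean is $\theta(u-u')\,x$. At fixed $u'$ we have $dv/v=du/\theta(u-u')$. So under $\gamma*\nu_r$ the variable $u$ has density $g$, and the posterior mean is $(a/g)\,x$, where
$$g(u)=\int_{-\infty}^u\frac{f(u')\,\omega(V(u,u'))}{\theta(u-u')}\,du',\qquad a(u)=\int_{-\infty}^uf(u')\,\omega(V(u,u'))\,du' .$$

Let $\pi(x)$ be the posterior probability of the atom $\Lambda e_2$. For almost every $x$,
$$\mu_p^\perp=(1-\pi)\,\zeta\,x^\perp+\pi\Lambda e_2,\qquad 
\zeta=\frac{\varepsilon\,a(u)}{(1-\varepsilon)f(u)\big(1+\frac{\nu_r(x-e_1)}{\nu_r(x)}\big)+\varepsilon g(u)}\ge0 . \tag{16}$$
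If $x_1\le0$, then $\nu_r(x-e_1)\le\nu_r(x)$, so $\zeta\ge\varepsilon a/(2f+\varepsilon g)$.

Put $b=\min\{u_*,1\}$ and $I=[u_*-\frac1{16H_*},\,u_*]$. By (13), $H_*\ge1/(4\varsigma)$, so $|I|\le\varsigma/4\le b/4$. On $I$ we have $f_*\le f\le e^{1/16}f_*$. Steps 2–4 treat $r\le n\Lambda$.

**Step 2: the numerator.** Let $u\in I$ and $u'\in[-\varsigma,0]$. Then $u-u'\in[u_*-b/4,\,u_*+b]$. Since $e^t-1=e^t\theta(t)$ and $\theta$ is concave, $e^{u-u'}-1\asymp e^{u_*}-1$. Also $1+W(u')\asymp n/D$. Hence $V/v_0\asymp\sigma^2$. Moreover $V\le v_1$, because $r\le n\Lambda$. By (14),
$$a(u)\ge c\min\{\sigma,1/\sigma\}^{1/2}\qquad(u\in I).$$

**Step 3: the denominator.** Let $u_1=u_*-b/2$ and $u_2=u_*-3b/4$. Since $u_2\ge u_*/4$ and $u_2\ge u_*-1$, formula (12) gives $H(u_2)\ge H_*/(4e)$.

For $t\ge u_2$ we have $f(t+b/4)\le e^{-bH(u_2)/4}f(t)$. Integrating over $t\ge u_2$ and using $\theta_*\le b$,
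$$\Pr(U>u_1)\le e^{-bH(u_2)/4}\le\frac{16e}{bH_*}\le\frac{C|I|}{\theta_*}.$$
If $u'\le u_1$ and $u\in I$, then $\theta(u-u')\ge\theta(b/4)\ge\theta_*/8$. Also $\omega\le\frac18$. Splitting at $u'=u_1$ gives
$$\int_Ig\le\Pr(U>u_1)+\frac{|I|}{\theta_*}\le\frac{C|I|}{\theta_*}.$$
So there is a set $I'\subset I$ of length at least $|I|/2$ on which $\varepsilon g\le C\varepsilon/\theta_*=Cf_*$.

**Step 4: the bound for $r\le n\Lambda$.** Consider the event $\{u\in I',\ x_2\ge-x_1\ge0\}$. Radius and direction are independent under $\nu_r$, so its probability is at least
$$\frac{f_*|I|}{16}=\frac{\varepsilon}{256\,\theta_*H_*}.$$
On this event, Steps 1–3 give $\zeta\ge c\,\theta_*\min\{\sigma,1/\sigma\}^{1/2}$. Also $|x^\perp|^2\ge|x|^2/2\ge c\,r^2W_*$. The two terms of $\mu_p^\perp$ in (16) have nonnegative inner product, and one of $\pi$ and $1-\pi$ is at least $\frac12$. Therefore
$$G(r)\ge\frac{c\,\varepsilon}{\theta_*H_*}\min\Big\{\theta_*^2W_*r^2\min\{\sigma,1/\sigma\},\ \Lambda^2\Big\}.$$
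By (12), $\theta_*W_*/H_*=2(1+W_*)/D$ and $\theta_*H_*\le D/2$. Hence
$$G(r)\ge c\min\big\{\varepsilon(1+W_*)\min\{\sigma^3,\sigma\},\ 1\big\}.$$
The claim follows from (15).

**Step 5: the bound for $r\ge n\Lambda$.** Here $\nu_r(x-\Lambda e_2)\ge e^{-1/2}\nu_r(x)$. The ratio $p_r/\nu_r$ has mean $1$ under $\nu_r$, so the event $\{p_r\le4\nu_r,\ x_2\ge0\}$ has probability at least $\frac14$. On this event $\pi\ge e^{-1/2}\varepsilon/8$. By (16), $|\mu_p^\perp|\ge\pi\Lambda\ge c$, so $G(r)\ge c$. ∎

### A.3 Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** Take $p$ from Appendix A.2 and $q=(\frac12-\delta)\delta_0+(\frac12+\delta)\delta_{e_1}$.

Let $\xi$ be drawn from a fine kernel $\nu$. Then $\Pr(|\xi_1|<\frac12)\ge\frac12$. For PFGM++ kernels, this follows by comparison with the Cauchy case $D=1$.

Consider the half-space $\{x_1>\frac12\}$. The smoothed measure $\frac12(\delta_0+\delta_{e_1})*\nu$ gives it mass $\frac12$. The rest of $p$ is symmetric under $x_1\mapsto-x_1$, so $p*\nu$ gives it mass at most $\frac12$. Its mass under $q*\nu$ is $\frac12+\delta\Pr(|\xi_1|<\frac12)$. This proves part 1.

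For part 2, call a sample *clean* if its empirical distribution is $\widehat p=(1-\widehat a)\delta_0+\widehat a\,\delta_{e_1}$ with $|\widehat a-\frac12|\le\delta$. This event has the probability stated in the theorem.

On a clean sample, $\mu_{\widehat p}$ is the best predictor of the first coordinate, and the other coordinates of the data vanish. Hence
$$\widehat L_r(p)\ge\widehat L_r(\widehat p)+(1-\widehat a)G(r),\qquad 
\widehat L_r(q)=\widehat L_r(\widehat p)+\mathbb E_{\widehat p_r}|\mu_q-\mu_{\widehat p}|^2 .$$

Put $k_0=\nu_r(x)$ and $k_1=\nu_r(x-e_1)$. Then
$$|\mu_q-\mu_{\widehat p}|=\big|\tfrac12+\delta-\widehat a\big|\,\frac{k_0k_1}{q_r\widehat p_r}.$$
Both $q_r$ and $\widehat p_r$ are at least $(k_0+k_1)/4$. So
$$\mathbb E_{\widehat p_r}|\mu_q-\mu_{\widehat p}|^2\le256\,\delta^2\int\frac{k_0^2k_1^2}{(k_0+k_1)^3}\,dx\le64\,\delta^2\,\Omega(r).$$
It follows that
$$\widehat L_r(p)-\widehat L_r(q)\ge\tfrac14G(r)-64\,\delta^2\,\Omega(r). \tag{17}$$
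Lemma 2 and (10) give part 2 when $c_0$ is small enough. ∎

**Proof of Proposition 1.** Constants in this proof may depend on $N$ and $D$. Take $q$ as above with $\delta=\frac14$, and
$$p=\tfrac{1-\varepsilon}2(\delta_0+\delta_{e_1})+\varepsilon\,\delta_{\Lambda e_2},\qquad\Lambda\ge1 .$$
Then $\mathrm{TV}(p,q)\ge\frac14$. By Hoeffding's inequality, the sample is clean with at least the stated probability. On that event (17) holds, and $\Omega(r)\le C\min\{1,r^D\}$.

Suppose $x_1\le0$ and $|x|^2+r^2\ge\Lambda^2$. Then $\nu_r(x-\Lambda e_2)\ge2^{-n}\nu_r(x)$, so the atom $\Lambda e_2$ has posterior probability at least $2^{-n}\varepsilon$. Such $x$ have $\nu_r$-mass at least $c\min\{1,(r/\Lambda)^D\}$. Hence
$$G(r)\ge c\,\varepsilon^2\Lambda^{2-D}\min\{1,r^D\}.$$
Since $D<2$, a large $\Lambda$ makes the right side of (17) positive for all $r$. ∎

### A.4 Proof of Theorem 2

Take $p,q,\delta$ from Theorem 1 with $\varepsilon=k/m$, and put $R_0=(n/\varepsilon)^3$. For $\Delta\ge4R_0$, let *cluster $j$* be the ball of radius $R_0$ around $j\Delta e_1$, for $1\le j\le k$.

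For $A\subset\{1,\dots,k\}$, let $Q_j^A$ be the translate to cluster $j$ of $q$ if $j\in A$, and of $p$ otherwise. Put $Q^A=\frac1k\sum_jQ^A_j$. The class consists of all $Q^A$, and the truth is $P=Q^\varnothing$.

**Step 1: the clusters decouple.** We claim that for $y$ in cluster $j$ and all $A,A'$,
$$\int\frac D{r^2}\Big|\big(\ell_{Q^A}-\ell_{Q^{A'}}\big)(y,r)-\big(\ell_{Q_j^A}-\ell_{Q_j^{A'}}\big)(y,r)\Big|\,w(dr)\le(nm)^CB_w\,\Delta^{-1/8}. \tag{18}$$

*Levels $r\le\Delta^{3/4}$.* Let $x=y+rZ$ and $s=r\sqrt{1+|Z|^2}+2R_0$. The point $(x,r)$ is within distance $s$ of every point of cluster $j$. It is at distance at least $\Delta-s$ from the other clusters.

The other clusters therefore have posterior probability $\pi\le k(2s/\Delta)^{5/2}$. For $s\le\Delta/2$ this follows from $\pi\le k(2s/\Delta)^n$, and otherwise it is trivial.

The union of the clusters has diameter at most $k\Delta$. Hence
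$$|\ell_{Q^A}-\ell_{Q^A_j}|(y,r)\le2k^2\Delta^2\,\mathbb E\pi\le(nm)^C(1+r^{5/2})\,\Delta^{-1/2},$$
where (9) and $D\ge3$ bound $\mathbb E s^{5/2}$. The same holds for $A'$. Summing over dyadic intervals,
$$\int_{r\le\Delta^{3/4}}(r^{-2}+r^{1/2})\,w(dr)\le CB_w\Delta^{3/8}.$$
These levels contribute at most $(nm)^CB_w\Delta^{-1/8}$.

*Levels $r>\Delta^{3/4}$.* The kernel varies by a factor of at most $e^{nR_0/r}$ over a cluster. So the posterior cluster probabilities under $Q^A$ and $Q^{A'}$ differ by at most $CnR_0/r$ in $\ell^1$. Thus
$$|\mu_{Q^A}-\mu_{Q^{A'}}|\le2R_0+Ck\Delta nR_0/r,\qquad 
|\ell_{Q^A}-\ell_{Q^{A'}}|\le(nm)^C(\Delta+\Delta^2/r).$$
The single-cluster losses are at most $4R_0^2$. A dyadic sum bounds the contribution of these levels by $(nm)^CB_w\Delta^{-1/4}$. This proves (18).

**Step 2: many clusters are clean.** Call a cluster clean if it receives at least one point and its points, translated back, form a clean sample.

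The number $m_j$ of points in cluster $j$ has mean $1/\varepsilon$ and variance at most $1/\varepsilon$. It lies in $[\frac1{2\varepsilon},\frac2\varepsilon]$ with probability at least $\frac56$. For such $m_j$ we have $(1-\varepsilon)^{m_j}\ge e^{-3}$ and $\delta\ge c_0\sqrt\varepsilon\ge c_0/\sqrt{2m_j}$.

By the central limit theorem, once $m/k\ge C$, each cluster is clean with probability at least an absolute constant $2c_1$. The fraction of clean clusters lies in $[0,1]$. It is therefore at least $c_1$ with probability at least $c_1$.

**Step 3: the minimizer errs in every clean cluster.** Suppose cluster $j$ is clean and $j\notin A$. By the proof of Theorem 1 and (18),
$$m\big[\widehat L^w(Q^A)-\widehat L^w(Q^{A\cup\{j\}})\big]\ge\delta^2\int\frac D{r^2}\min\{1,\sigma^3\}\,w(dr)-m(nm)^CB_w\Delta^{-1/8}. \tag{19}$$
This is positive for large $\Delta$. So if $Q^A$ is a minimizer, then $A$ contains every clean cluster.

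By (9) with $D=1$ and stochastic domination, or directly in the Gaussian case, a fine kernel has mass at most $C\sqrt N/\Delta$ outside the ball of radius $\Delta/4$. For each $j\in A$, apply the half-space test of Appendix A.3 within distance $\Delta/2$ of the centre of cluster $j$. The union of these test sets gives
$$\mathrm{TV}(P*\nu,Q^A*\nu)\ge\frac{|A|}k\cdot\frac\delta2-\frac{C\sqrt N}\Delta .$$
On the event of Step 2, this is at least $c_1\delta/4$ for large $\Delta$.

Finally, let $w=w_{r_0}$ with $r_0\le\frac14$. Then $B_w\le1+r_0^{-2}$, the integral in (19) is at least $\frac12$, and $\delta^2\ge c_0^2/m$. So $\Delta=(nm/r_0)^C$ suffices. ∎

### A.5 Proof of Proposition 2

We begin with an identity that holds for every $D>0$. We will apply it at both $D$ and $D-2$. For $p,q$ supported in the ball of radius $R$, put
$$F=\log\frac{p_r}{q_r},\qquad\mathcal K(r)=\mathrm{KL}(p_r\|q_r),\qquad\mathcal I(r)=\mathbb E_{p_r}|\nabla_{x,r}F|^2,\qquad j(r)=-r\mathcal K'(r).$$

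**Lemma 3.** *For every $D>0$, both $\mathcal K$ and $j$ tend to $0$ as $r\to\infty$, and*
$$j=\mathbb E_{p_r}[(\mu_p-\mu_q)\cdot\nabla_xF]\ge0,\qquad r\mathcal I=\frac{Dj}r-j'. \tag{20}$$
*Moreover,*
$$\mathcal K(r_0)\le\frac1D\int_{r_0}^\infty r\,\mathcal I(r)\,dr\le\mathrm{KL}(p\|q). \tag{21}$$

*Proof.* Locally uniformly in $r$, the function $F$ and its first two derivatives are bounded. The density $p_r$ and its first two derivatives are $O((1+|x|)^{-n})$. So we may differentiate under the integral, and the boundary terms below are $O(|x|^{-D})$.

By (8) and integration by parts, $\mathcal K'=\mathbb E_{p_r}[(v_p-v_q)\cdot\nabla_xF]$. This is the formula for $j$. Since $|F|\le nR/r$ and $|\nabla_xF|\le n/r$, both $\mathcal K$ and $j$ tend to $0$ at infinity.

The operator $\mathcal L=\Delta_x+\partial_r^2+\frac{1-D}r\partial_r$ annihilates $\nu_r$, and hence $p_r$ and $q_r$. The chain rule gives $\mathcal L(p_rF)=p_r|\nabla_{x,r}F|^2$. Integrating in $x$,
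$$\mathcal K''+\frac{1-D}r\,\mathcal K'=\mathcal I .$$
This is the second identity in (20). It shows that $r^{-D}j$ is nonincreasing. Its limit is $0$, so $j\ge0$.

Integrating that identity gives
$$\frac1D\int_{r_0}^\infty r\,\mathcal I\,dr=\mathcal K(r_0)+\frac{j(r_0)}D,$$
which proves the first inequality in (21).

For the second, assume $\mathrm{KL}(p\|q)<\infty$. By data processing, $\int_0^\infty j\,dr/r=\mathcal K(0+)\le\mathrm{KL}(p\|q)$. Hence $j(r_i)\to0$ along some sequence $r_i\downarrow0$. The integral in (21) increases as its lower limit decreases, so the second inequality follows. ∎

**Proof of (4).** Put $e(r)=\mathbb E_{p_r}|\mu_p-\mu_q|^2$ and $\chi(r)=1-(r_0/r)^{D/2}$. By (20), $j^2\le e\,\mathcal I$. Therefore
$$\frac{2\chi j}r\le\frac{De}{r^3}+\frac{\chi^2r\,\mathcal I}D .$$
We have $\chi(r_0)=0$ and $2r\chi'/D=1-\chi$. So (20) and integration by parts give
$$\int_{r_0}^\infty\frac{\chi^2r\,\mathcal I}D\,dr=\int_{r_0}^\infty\big(\chi^2+\chi(1-\chi)\big)\frac jr\,dr=\int_{r_0}^\infty\frac{\chi j}r\,dr .$$
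Hence
$$\mathcal E(p,q)\ge\int_{r_0}^\infty\frac{\chi j}{r}\,dr\ge\chi(2r_0)\,\mathcal K(2r_0)\ge\tfrac12\mathcal K(2r_0).\qquad∎$$

**Proof of (5).** Put $p_r^\circ=p*\nu_r^\circ=c_{D-2}\,r^{D-2}\varphi_p$ and $F^\circ=\log(p_r^\circ/q_r^\circ)$. Since $c_D/c_{D-2}=(n-2)/(D-2)$,
$$p_r=\frac{n-2}{(D-2)S_p}\,p_r^\circ .$$
By (6),
$$-\nabla F^\circ=h_p-h_q=\frac{n-2}{rS_p}(v_p,1)-\frac{n-2}{rS_q}(v_q,1).$$

Apply the linear map $(a,b)\mapsto a-b\,v_q$, which annihilates the second term. Its norm is $\sqrt{1+|v_q|^2}$, which is at most $\sqrt{S_q}$ by Jensen's inequality. So
$$|v_p-v_q|\le\frac{rS_p\sqrt{S_q}}{n-2}\,|\nabla F^\circ| .$$
Combining the last three displays,
$$\frac D{r^3}\,p_r\,|\mu_p-\mu_q|^2\le\frac{DS_pS_q}{n-2}\cdot\frac r{D-2}\,p_r^\circ\,|\nabla F^\circ|^2 .$$
Integrate over $\{S_p,S_q\le T\}$ and apply (21) at $D-2$. This gives the first bound in (5).

For the second bound, let $\Pi_p,\Pi_q$ be the posteriors at $(x,r)$. For any point $z$, the Cauchy–Schwarz inequality gives
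$$|\mu_p-\mu_q|^2\le\int\big(\sqrt{d\Pi_p}-\sqrt{d\Pi_q}\big)^2\cdot2\int|y-z|^2\,d(\Pi_p+\Pi_q).$$
The first factor is at most $\mathrm{KL}(\Pi_p\|\Pi_q)$. Taking $z=x$ or $z=0$, we obtain on $\{S_p,S_q\le T\}$
$$|\mu_p-\mu_q|^2\le4T\min\{r,R\}^2\,\mathrm{KL}(\Pi_p\|\Pi_q).$$
The chain rule gives $\mathbb E_{p_r}\mathrm{KL}(\Pi_p\|\Pi_q)\le\mathrm{KL}(p\|q)$. Finally,
$$\int_{r_0}^\infty\min\{r,R\}^2\,\frac{dr}{r^3}\le J. \tag{22}$$
This proves the second bound. ∎

### A.6 Proofs of Theorems 3 and 4

**Lemma 4.** *Let $\nu$ be a probability measure, let $\kappa,\tau\ge0$, and let $(\xi_q)_{q\in\mathcal Q}$ be $K$ bounded functions. Suppose that for every $q$ and every probability measure $p'\ll p$,*
$$\mathbb E_{p'}\xi_q\le\kappa\,\mathrm{KL}(p'\|p)+\tau-\tfrac12\mathrm{KL}(p'*\nu\|q*\nu).$$
*Then, with probability at least $1-\beta$, all $q\in\mathcal Q$ satisfy*
$$\frac1m\sum_i\xi_q(y_i)\le\tau-\tfrac12\mathrm{TV}(p*\nu,q*\nu)^2+(\kappa+1)\frac{\log(K/\beta)}m .$$

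*Proof.* Take $p'\propto e^{\xi_q/(\kappa+1)}p$. By the hypothesis and data processing,
$$\begin{aligned}(\kappa+1)\log\mathbb E_pe^{\xi_q/(\kappa+1)}&=\mathbb E_{p'}\xi_q-(\kappa+1)\mathrm{KL}(p'\|p)\\&\le\tau-\tfrac12\big[\mathrm{KL}(p'*\nu\|p*\nu)+\mathrm{KL}(p'*\nu\|q*\nu)\big].\end{aligned}$$
By Pinsker's inequality and the triangle inequality, the bracket is at least $\mathrm{TV}(p*\nu,q*\nu)^2$. Apply Markov's inequality to $\exp\{\sum_i\xi_q(y_i)/(\kappa+1)\}$ and take a union bound over $q$. ∎

**Proof of Theorem 3.** Put $T=2e(n/D)M$. For any distribution $p'$, Jensen's inequality and (9) give
$$\mathbb E_{p_r'}\big[S_{p'}\mathbf 1\{S_{p'}>T\}\big]\le2\,\mathbb E\big(1+|Z|^2-T/2\big)_+\le\frac{2T}{(D-2)M^{D/2}}\le\frac{6T\beta\varepsilon}{DJ}. \tag{23}$$

Let $\bar\ell_q(y)=\int_{r_0}^\infty D\,\ell_q(y,r)\,dr/r^3$, which is bounded on the ball. Split the loss of the true model as $\bar\ell_p=\bar\ell^{\le}+\bar\ell^{>}$. The two parts are obtained by inserting $\mathbf 1\{S_p(x,r)\le T\}$ and $\mathbf 1\{S_p(x,r)>T\}$ in the expectation over $x=y+rZ$.

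*The removed part.* The trace of the posterior covariance is at most $\min\{r,R\}^2S_p$. By (22) and (23), $\mathbb E_p\bar\ell^{>}\le6T\beta\varepsilon$. So with probability at least $1-\beta/2$,
$$\frac1m\sum_i\bar\ell^{>}(y_i)\le12T\varepsilon. \tag{24}$$

*The remaining part.* Put $\xi_q=\bar\ell^{\le}-\bar\ell_q$, and let $p'\ll p$. Expanding both squares around $\mu_{p'}$ gives
$$\mathbb E_{p'}\xi_q\le\mathcal E(p',p;\{S_p\le T\})-\mathcal E(p',q).$$

On $\{S_p\le T<S_{p'}\}$ we have $|\mu_{p'}-\mu_p|^2\le4\min\{r,R\}^2S_{p'}$. By (22) and (23), this region contributes at most $24T\varepsilon$. We bound the region $\{S_p,S_{p'}\le T\}$ by (5), and the last term by (4).

The hypothesis of Lemma 4 therefore holds with $\nu=\nu_{2r_0}$, $\tau=24T\varepsilon$ and
$$\kappa=\min\Big\{\frac{DT^2}{n-2},\,4DTJ\Big\}\le4e\,T\min\{M,DJ\}.$$
Apply the lemma with $\beta/2$ in place of $\beta$.

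Since $p\in\mathcal Q$, a minimizer satisfies $\sum_i(\bar\ell_p-\bar\ell_{\widehat q})(y_i)\ge0$. Together with (24), this gives
$$\tfrac12\mathrm{TV}(p_{2r_0},\widehat q_{2r_0})^2\le(36T+\kappa+1)\,\varepsilon$$
with probability at least $1-\beta$. Substituting $T$ and $\kappa$ proves the theorem. ∎

**Proof of Theorem 4.** Under $\nu_r^\circ$, the posterior of $y\sim q$ is proportional to $(|x-y|^2+r^2)^{1-n/2}q(dy)$. So $h_q=-\nabla\varphi_q/\varphi_q$ is the posterior mean of the target in (7). This proves the statement about the population minimizer.

Let $R$ bound the radii of all the supports. We use the identity
$$\Big|\frac a{|a|^2}-\frac b{|b|^2}\Big|=\frac{|a-b|}{|a|\,|b|}.$$
It shows that the vector inside the norm in (7) has length at most $2R(n-2)/r^2$ when $h=h_q$. So the loss $\ell_q^\circ(y)$ of $h_q$ at one data point is bounded.

For $p'\ll p$, the excess loss is
$$\mathbb E_{p'}(\ell_q^\circ-\ell_{p'}^\circ)=\frac1{D-2}\int_{r_0}^\infty r\;\mathbb E_{p'*\nu_r^\circ}\Big|\nabla_{x,r}\log\frac{p'*\nu_r^\circ}{q*\nu_r^\circ}\Big|^2dr .$$
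By (21) at $D-2$, this lies between $\mathrm{KL}(p'*\nu_{r_0}^\circ\|q*\nu_{r_0}^\circ)$ and $\mathrm{KL}(p'\|q)$.

Use the upper bound with $q=p$, and the lower bound for the competitor $q$. Then $\xi_q=\ell_p^\circ-\ell_q^\circ$ satisfies the hypothesis of Lemma 4 with $\kappa=1$, $\tau=0$ and $\nu=\nu_{r_0}^\circ$. A minimizer has $\sum_i\xi_{\widehat q}(y_i)\ge0$, which gives the stated bound. For diffusion, use (3) in place of (21). ∎
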